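\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\im{im}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\Arg{Arg}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Rea{Re}
\DeclareMathOperator\Ima{Im}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\E{\mathrm e}
\newcommand\J{\mathrm j}
\newcommand\ones{\mathbf 1}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\Z{\mathbb Z}
\newcommand\Gr{\mathcal G}
\newcommand\Hb{\mathcal H}
\newcommand\Dc{\mathcal D}
\newcommand\Uc{\mathcal U}
\newcommand\Pc{\mathcal P}
\newcommand\eps{\varepsilon}
\newcommand\Endofremark{\hfill$\triangledown$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
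\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The least distortion of harmonic agreement trajectories under transmission perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard networked reference generators lose a prescribed harmonic trajectory under arbitrarily small transmission delays. We ask how small the distortion can be made if the generator may be redesigned at will. The network is a known, strongly connected digraph whose links carry independent, unknown, time-invariant perturbations. The agents share no clock. They must keep the prescribed frequency exactly, and agree in log-gain and phase within tolerances smaller than $\pi$. For bounded delays we prove a sharp threshold. If the period exceeds an explicit \emph{circumference} of the network, finite-dimensional Linear Time-Invariant (LTI) protocols come arbitrarily close to the best accuracy of all protocols, including nonlinear ones with time stamps. If the period is shorter, every such LTI protocol admits unbounded amplitude ratios between neighbors, or a phase mismatch that is close to $\pi$ when the link delays are small. For links uncertain in both gain and phase, the optimal LTI accuracy is the value of a network flow linear program, provided that the cycles of total uncertainty below $\pi$ span the cycle space. Here linearity has an unbounded cost. On cubes and planar grids with $\nu$ agents and uncertainty $\delta<\pi/4$ per link, LTI protocols require a tolerance at least of order $\delta\log\nu$ between neighbors, whereas protocols with amplitude limiters meet every tolerance above $2\delta$.
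\end{abstract}
\begin{IEEEkeywords}
Synchronization, Network analysis and control, Fundamental limitations, Uncertain systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{greement} on a time-varying trajectory is usually enforced by a networked reference generator. Each agent runs a model of the trajectory, the models are coupled diffusively \cite{SS:09}, and local regulators track them \cite{WSA:11}. When the trajectory is constant, this design tolerates heterogeneous transmission delays \cite{MPA:10}. Barkai and Mor\u{a}rescu \cite{BM:26} recently showed that the constant case is exceptional. Arbitrarily small transmission delays remove a prescribed oscillation from the standard generator, and other link dynamics can replace it by a different one. They concluded that the structure of the generator has to change, and singled out unknown delays as the hard case.

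The available remedies fall into three groups: i) compensating delays that are known \cite{LL:17know}, ii) agreeing on a constant and modulating it by a common clock, as discussed in \cite{BM:26} following \cite{LL:17unk}, and iii) accepting the lags that accumulate along a spanning tree \cite{LSS:19}. The first two assume extra information, and the third does not try to minimize the mismatch. The clock synchronization literature shows that without such information some mismatch is inevitable \cite{LuLy:84,FGK:11}, and determines the best precision of unrestricted algorithms \cite{HMM:85,AHR:96}. Those algorithms exchange time stamps and process them nonlinearly. To our knowledge, the corresponding question for linear time-invariant (LTI) generators is open. How well can the best one do, and when must linearity itself be given up?

In this paper we study this question for a sinusoid of prescribed period $T$ on a known, strongly connected digraph. We optimize over all finite-dimensional LTI protocols that keep the frequency, with no restriction on their order, their coupling structure, or the dimension of their messages. Accuracy is specified by tolerances, smaller than $\pi$, on the gain and phase mismatch of chosen pairs of agents. There are three results.
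\begin{enumerate}
\item For unknown bounded constant delays there is a critical period $\sigma$, the circumference of the network. If $T>\sigma$, LTI protocols approach the accuracy of the best protocol of any kind that has no common clock (Theorem~\ref{thm:delay}). If $T<\sigma$, every LTI protocol admits unbounded amplitude ratios between neighbors or, for small link delays, neighbors nearly in antiphase (Theorem~\ref{thm:break}). A static nonlinearity removes this threshold.
\item For links uncertain in both gain and phase, a linear program bounds the accuracy of every LTI protocol. The bound is tight whenever the cycles of total uncertainty below $\pi$ span the cycle space (Theorem~\ref{thm:dyn}). This is an exact statement about perturbations of finite size.
\item In the second setting, the ratio between the best LTI and the best nonlinear accuracy is unbounded. It grows at least logarithmically with the number of agents on cubes and on planar grids (Corollary~\ref{cor:gap}).
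\end{enumerate}
All three follow from one description of LTI protocols. Their steady state is a rational function of the link gains with a scaling symmetry, and every Laurent polynomial with this symmetry is realizable up to a common factor. Delays confine the link gains to a torus, where such functions are limited only by winding numbers. Gain uncertainty opens the torus into a complex domain, where Cauchy's estimate limits them as well.

Several ingredients are borrowed. The lower bound for unrestricted protocols is the shifting argument of \cite{LuLy:84,HMM:85}, and agent-wise time shifts are also a standard tool for delay networks \cite{LPKY:13}. Winding numbers along cycles are familiar from oscillator networks \cite{JHSB:22}. Comparing a smooth design with its linearization, and beating it with a nonsmooth one, has a precedent in $\ell_1$ control \cite{DS:92,St:95}. For neighbor tolerances our linear program is the problem of minimal projections onto the cut space. Its value on cubes and its order on grids are known from \cite{DKO:23,GO:26}, and we reprove them only to be self-contained. The logarithmic lower bound of gradient clock synchronization \cite{LLW:10} is a different phenomenon, as it applies to all algorithms and relies on perturbations that vary in time \cite{Le:25}.

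Section~\ref{sec:setup} formulates the problem and describes the steady states of LTI protocols. Delays are treated in Section~\ref{sec:delay} and general transmission dynamics in Section~\ref{sec:dyn}, which closes with a discussion. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:conc} concludes. The flow estimates for cubes and grids are in the appendix.

\subsection{Notations and preliminaries}
We write $M'$ for the transpose without conjugation, $e_i$ for a standard basis vector, $\ones$ for the all-ones vector, and $\Arg$ for the principal argument. Exponentials of vectors are entrywise, and $z^c\coloneqq\prod_l z_l^{c_l}$ for an integer vector $c$.

Throughout, $\Gr$ is a strongly connected simple digraph with $\nu\ge2$ nodes and $m$ links. Link $l$ leads from $l^-$ to $l^+$, and the incidence matrix $E$ is defined by $(E'\gamma)_l=\gamma_{l^+}-\gamma_{l^-}$. A \emph{cycle} need not respect the directions, and two opposite links form a cycle. We identify a cycle with its signed indicator $c\in\{0,\pm1\}^m$. The cycles span $\ker E$, whose orthogonal complement is $\im E'$. The \emph{count vector} of a directed walk lists how often it uses each link. For positive weights $h\in\R^m$, the length of a cycle is $h(c)\coloneqq\sum_l h_l\abs{c_l}$, and $\dist_h(i,j)$ is the weighted distance with directions ignored.

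We fix a directed spanning tree rooted at node $1$. Let $w_i$ be the count vector of its path from $1$ to $i$, and $W\coloneqq[w_1\,\cdots\,w_\nu]$, so that
\begin{equation}\label{eq:W}
 W'E'\gamma=\gamma-\gamma_1\ones .
\end{equation}
The $r=m-\nu+1$ fundamental cycles of the tree are the columns of a matrix $\Gamma$. Then $\ker\Gamma'=\im E'$. Also $\Gamma'\Z^m=\Z^r$, because each link outside the tree lies on exactly one fundamental cycle. Finally, $c_*$ is the count vector of a fixed closed directed walk that uses every link.

\section{Approximate agreement in time and frequency domains}\label{sec:setup}
Link $l$ carries a real vector signal whose dimension is chosen by the designer. The transmitted signal $v_l$ and the received signal $u_l$ are related by
\begin{equation}\label{eq:link}
 u_l=\Delta_lv_l .
\end{equation}
Here $\Delta_l$ is a stable scalar system acting on each component, by which we mean convolution with a finite real measure on $[0,\infty)$. Its transfer function is holomorphic in the open right half-plane and continuous in the closed one. Agent $i$ reads the signals of its incoming links, collected in $u_i$, writes those of its outgoing links, collected in $v_i$, and produces a scalar output $y_i$. All signals are measurable and bounded on every half-line $(-\infty,t]$.

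\begin{definition}[Protocols]\label{def:prot}
A \emph{protocol} assigns to each agent a set of admissible triples $(u_i,v_i,y_i)$ that is closed under time shifts. A \emph{run} under $\Delta=(\Delta_l)$ is a choice of admissible triples satisfying \eqref{eq:link} for all large $t$. The protocol is \emph{LTI} if the admissible triples are those which, from some time on, satisfy finite-dimensional equations
\begin{equation}\label{eq:agent}
 \dot x_i=A_ix_i+B_iu_i,\qquad \begin{bmatrix}v_i\\y_i\end{bmatrix}=C_ix_i+D_iu_i,
\end{equation}
and the loop is well posed. The latter means that for each $\Delta$ considered and each $x_0$ there is an exponentially bounded run that vanishes for $t<0$ and satisfies \eqref{eq:link}, \eqref{eq:agent} for $t\ge0$ with $x(0)=x_0$. We call it an \emph{initial condition response}.
\end{definition}

Well-posedness is automatic if all $D_i=0$. The agents may be different, and \eqref{eq:agent} may include a physical plant. General protocols may use nonlinear dynamics, sampling, local timers and time stamps. Closure under shifts only expresses that no agent knows the absolute time.

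Fix a frequency $\omega>0$ and let $T\coloneqq2\pi/\omega$. A \emph{tolerance} consists of a set $\Pc$ of pairs of agents, forming a connected graph on all the agents, and numbers $\eps_{ij}\in(0,\pi)$. It defines the seminorm
\[
 \norm{\varphi}_\eps\coloneqq\max_{(i,j)\in\Pc}\abs{\varphi_i-\varphi_j}/\eps_{ij},\qquad\varphi\in\C^\nu .
\]
For the \emph{neighbor tolerance} $\eps$, the pairs are the linked ones and all $\eps_{ij}=\eps$.

\begin{definition}[Approximate agreement]\label{def:agr}
A protocol \emph{preserves the frequency} on a class of perturbations if, for every $\Delta$ in the class, each run satisfies
\[
 \lim_{t\to\infty}\bigl(y(t)-\Rea(a\E^{\J\omega t})\bigr)=0
\]
for some \emph{phasor} $a\in\C^\nu$, and some run has $a\ne0$. For an LTI protocol we require this of some initial condition response. The protocol \emph{meets the tolerance} if, in addition, every nonzero phasor has the form $a=\E^{\varphi}$ with $\norm\varphi_\eps\le1$.
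\end{definition}

For $(i,j)\in\Pc$, the difference $\varphi_i-\varphi_j$ is then the principal logarithm of $a_i/a_j$. Its real part is the gain mismatch and its imaginary part is the phase mismatch. Zero mismatch is agreement on the nominal trajectory in the sense of \cite{BM:26}. We consider two classes, each specified by a positive vector.
\begin{enumerate}
\item \emph{Transmission delays} $\Dc(h)$: $\Delta_l(s)=\E^{-\tau_ls}$ with $\tau\in\Hb\coloneqq\prod_l[0,h_l]$.
\item \emph{Transmission dynamics} $\Uc(\delta)$: all stable links such that $\Delta(\J\omega)=\E^{\theta}$ for some $\theta$ in $\Theta\coloneqq\{\theta\in\C^m:\abs{\theta_l}\le\delta_l\ \forall l\}$.
\end{enumerate}

\subsection{Frequency domain description of LTI protocols}
For $g\in(\C\setminus\{0\})^\nu$ and $z\in\C^m$, define $(g\cdot z)_l\coloneqq g_{l^+}z_l/g_{l^-}$. The first lemma constrains every LTI protocol. It makes no assumption on the multiplicity of the closed-loop pole at $\J\omega$.

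\begin{lemma}\label{lem:profile}
Let an LTI protocol preserve the frequency on $\Dc(h)$ or on $\Uc(\delta)$. Then there are an agent $k$, a nonzero polynomial $q$ on $\C^m$, and a rational map $p$ into $\C^\nu$, defined wherever $q\neq0$, with the following properties. If $\Delta$ is in the class and $z=\Delta(\J\omega)$ satisfies $q(z)\ne0$, then $p(z)$ is a nonzero phasor under $\Delta$. Moreover,
\begin{equation}\label{eq:cov}
 p(g\cdot z)=g_k^{-1}\diag\{g_i\}\,p(z)
\end{equation}
whenever $q(z)q(g\cdot z)\ne0$.
\end{lemma}
\begin{IEEEproof}
Consider the square linear system in $(x,u,v,y)$
\begin{equation}\label{eq:alg}
\begin{gathered}
 (sI-A_i)x_i=B_iu_i+x_{i,0},\\
 \begin{bmatrix}v_i\\y_i\end{bmatrix}=C_ix_i+D_iu_i,\qquad u_l=z_lv_l .
\end{gathered}
\end{equation}
Its determinant $\chi(s,z)$ is a nonzero polynomial, since $\chi(s,0)=\pm\prod_i\det(sI-A_i)$. By Cramer's rule, every solution satisfies $\chi y=Nx_0$ for a polynomial matrix $N(s,z)$. The Laplace transform of an initial condition response solves \eqref{eq:alg} with $z=\Delta(s)$ when $\Rea s$ is large. As the output is bounded, the identity
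\begin{equation}\label{eq:cramer}
 \chi(s,\Delta(s))\,y(s)=N(s,\Delta(s))\,x_0
\end{equation}
extends to $\Rea s>0$. The phasor of the response is $a=2\lim_{\eta\downarrow0}\eta\,y(\J\omega+\eta)$.

Write $\chi=(s-\J\omega)^{\mu}\chi_0$ with $\chi_0(\J\omega,\cdot)\not\equiv0$. For each standard basis vector $x_0$ with $Nx_0\not\equiv0$, write $Nx_0=(s-\J\omega)^{\mu-n}N_0$ with $N_0(\J\omega,\cdot)\not\equiv0$. If $z=\Delta(\J\omega)$ satisfies
\begin{equation}\label{eq:generic}
 \chi_0(\J\omega,z)\ne0,\qquad N_0(\J\omega,z)\ne0,
\end{equation}
then \eqref{eq:cramer} and the continuity of $\Delta$ give
\[
 \lim_{\eta\downarrow0}\eta^n y(\J\omega+\eta)=N_0(\J\omega,z)/\chi_0(\J\omega,z)\neq0 .
\]
In that case $n\le1$, and the phasor is nonzero exactly when $n=1$.

The values $\Delta(\J\omega)$ fill a product of infinite sets, on which no nonzero polynomial vanishes identically. Hence some $\Delta$ in the class satisfies \eqref{eq:generic} for all these basis vectors at once. For this $\Delta$ the output is linear in $x_0$ by \eqref{eq:cramer}, and some response has a nonzero phasor. Therefore $n=1$ for some basis vector $x_0$. Fix it, and let $k$ be the agent that owns its nonzero entry. Set $p\coloneqq2N_0(\J\omega,\cdot)/\chi_0(\J\omega,\cdot)$, and let $q$ be the product of $\chi_0(\J\omega,\cdot)$ and a nonzero entry of $N_0(\J\omega,\cdot)$. This gives the first property.

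Now multiply $x_i,u_i,v_i,y_i$ by $g_i/g_k$ for each agent $i$. This turns a solution of \eqref{eq:alg} for $z$ into a solution for $g\cdot z$ with the same $x_0$. Thus the rational function $N_0/\chi_0=(s-\J\omega)Nx_0/\chi$ obeys \eqref{eq:cov}, and we may set $s=\J\omega$.
\end{IEEEproof}

The second lemma is a converse. A \emph{loop polynomial} is a finite complex linear combination of monomials $z^c$ with $c\in\Z^m\cap\ker E$. Negative exponents are allowed, although no agent can invert a link.

\begin{lemma}\label{lem:real}
Given loop polynomials $b_1,\dots,b_\nu$, there are an integer $K\ge1$ and an LTI protocol with $D_i=0$ such that the following holds. Under any stable links for which $z=\Delta(\J\omega)$ has no zero entry, every run has a phasor of the form
\begin{equation}\label{eq:real}
 a_i=\alpha\,z^{Kc_*}\,z^{w_i}b_i(z),\qquad i=1,\dots,\nu,
\end{equation}
and every $\alpha\in\C$ occurs for some initial condition response. If no exponent in the $b_i$ is negative, one can take $K=1$.
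\end{lemma}
\begin{IEEEproof}
Write $b_i=\sum_cb_{ic}z^c$. Choose $K$ so that all entries of $Kc_*+c$ are positive for every exponent $c$ that occurs. Taking $(Kc_*+c)_l$ copies of each link $l$ gives a connected multigraph in which every node has equal in- and out-degree. By Euler's theorem, $Kc_*+c$ is the count vector of a closed directed walk from node $1$. Appending the tree path gives a directed walk from $1$ to $i$ with count vector $Kc_*+c+w_i$.

Represent complex signals by pairs of real ones. Agent $1$ runs the oscillator $\dot\xi=\J\omega\xi$, so that $\xi(t)=\alpha\E^{\J\omega t}$. A copy of $\xi$ is relayed along each of these finitely many walks, and every traversal of a link uses its own components of $v_l$. After each traversal, the receiver applies the filter $2\omega s/(s+\omega)^2$, which is stable, strictly proper and equal to $1$ at $\J\omega$. Let $\xi_{ic}$ be the signal at the end of the walk, and set
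\begin{equation}\label{eq:readout}
 y_i=\Rea Y_i,\qquad Y_i\coloneqq\textstyle\sum_cb_{ic}\,\xi_{ic}.
\end{equation}
By dominated convergence, $\Delta_l$ maps a bounded signal asymptotic to $\beta\E^{\J\omega t}$ to one asymptotic to $z_l\beta\E^{\J\omega t}$. The filters act likewise, with gain one. By induction along the walk, $\xi_{ic}(t)-\alpha z^{Kc_*+c+w_i}\E^{\J\omega t}\to0$, which proves \eqref{eq:real}.
\end{IEEEproof}

In this protocol, signals travel around the cycles of the graph but close no feedback loop. The links therefore cannot move the poles at $\pm\J\omega$.

\section{Least distortion under transmission delays}\label{sec:delay}
Two quantities govern the class $\Dc(h)$. The first measures what the agents cannot observe. Let $S(\tau)\coloneqq\{\gamma\in\R^\nu:\tau+E'\gamma\in\Hb\}$, a convex set that is compact modulo $\im\ones$, and define
\begin{equation}\label{eq:rho}
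 \rho\coloneqq\omega\,\sup_{\tau\in\Hb}\ \min_{o\in\R^\nu}\ \max_{\gamma\in S(\tau)}\norm{o+\gamma}_\eps .
\end{equation}
This is the optimal clock precision of \cite{HMM:85,AHR:96}, adapted to our tolerances. It satisfies
\begin{equation}\label{eq:rhobounds}
 \frac{\omega}{2}\max_{(i,j)\in\Pc}\frac{\dist_h(i,j)}{\eps_{ij}}\le\rho\le\omega\max_{(i,j)\in\Pc}\frac{\dist_h(i,j)}{\eps_{ij}} .
\end{equation}
For the upper bound take $o=0$ and note that $\abs{(E'\gamma)_l}\le h_l$ on $S(\tau)$. For the lower bound take $\tau=h/2$ and $\gamma=\pm\dist_h(\cdot,j)/2$. The second quantity is topological.

\begin{definition}[Circumference]\label{def:circ}
For $n\in\R^m$, let
\[
 \norm n_h\coloneqq\min_{\gamma\in\R^\nu}\max_l\ \abs{n_l+(E'\gamma)_l}/h_l .
\]
The \emph{circumference} of the network is
\[
 \sigma(h)\coloneqq1/\min\{\norm n_h: n\in\Z^m\setminus\im E'\}.
\]
\end{definition}

The minimum is attained and positive. Indeed, $\norm\cdot_h$ is a norm on $\R^m/\im E'$, and $\Gamma'$ identifies this space with $\R^r$ and the image of $\Z^m$ with $\Z^r$. Geometrically, $\sigma(h)$ is the length of the largest circle around which the network can be wound when link $l$ covers an arc of length at most $h_l$. Every cycle satisfies $\abs{c'n}\le h(c)\norm n_h$, and $c'n$ is an integer for $n\in\Z^m$. Consequently,
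\begin{equation}\label{eq:sigmabound}
 \text{the cycles with }h(c)\le\ell\text{ span }\ker E\implies\sigma(h)\le\ell .
\end{equation}

\begin{theorem}\label{thm:delay}
Consider the class $\Dc(h)$ and any tolerance.
\begin{enumerate}
\item If some protocol meets the tolerance, then $\rho\le1$.
\item If $\rho<1$ and $T>\sigma(h)$, then an LTI protocol meets it, with exact agreement when $\tau=0$.
\item If $\rho<1$, then for any $T$ it is met by a network of LTI agents with a static polynomial map at each output.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Fix $\tau\in\Hb$ and a run with phasor $\E^\varphi$, where $\norm\varphi_\eps\le1$. For $\gamma\in S(\tau)$, delay all signals of agent $i$ by $\gamma_i$. The result is a run under the delays $\tau+E'\gamma$, and its phasor is $\E^{\varphi-\J\omega\gamma}$. Hence for $(i,j)\in\Pc$,
\[
 \Ima(\varphi_i-\varphi_j)-\omega(\gamma_i-\gamma_j)\in[-\eps_{ij},\eps_{ij}]+2\pi\Z .
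\]
These intervals are disjoint and $S(\tau)$ is connected. The left side thus stays in $[-\eps_{ij},\eps_{ij}]$, where it lies for $\gamma=0$. Taking $o=-\Ima\varphi/\omega$ in \eqref{eq:rho} gives $\rho\le1$.

2) Fix $\rho_1\in(\rho,1)$, and let $\Lambda\coloneqq\Gamma'\Hb$ be the compact set of loop delays. We first construct a continuous map $o:\Lambda\to\R^\nu$ with $o(0)=0$ and
\begin{equation}\label{eq:select}
 \omega\norm{W'\tau+o(\Gamma'\tau)}_\eps\le\rho_1\qquad\forall\tau\in\Hb .
\end{equation}
The delays in $\Hb$ with the same loop delays as $\tau$ are $\tau+E'\gamma$, $\gamma\in S(\tau)$. By \eqref{eq:W} and \eqref{eq:rho}, each $\lambda\in\Lambda$ has a vector $o_\lambda$ such that $\omega\norm{W'\tau+o_\lambda}_\eps\le\rho$ for all $\tau\in\Hb$ with $\Gamma'\tau=\lambda$. Every link lies on a directed cycle, so $\Gamma'\tau=0$ forces $\tau=0$, and we take $o_0=0$.

The set of $\tau\in\Hb$ with $\omega\norm{W'\tau+o_\lambda}_\eps\ge\rho_1$ is compact, and its image under $\Gamma'$ misses $\lambda$. Let $U_\lambda$ be the complement of this image in $\Lambda$, with the point $0$ removed if $\lambda\ne0$. These relatively open sets cover $\Lambda$. Choose a finite subcover, and average the corresponding $o_\lambda$ with a subordinate partition of unity. The resulting map vanishes at $0$, and it satisfies \eqref{eq:select} by convexity.

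Next, $\lambda\mapsto\E^{-\J\omega\lambda}$ is injective on $\Lambda$. To see this, suppose that $\Gamma'(\tilde\tau-\tau)\in T\Z^r$ with $\tau,\tilde\tau\in\Hb$. Then $\tilde\tau-\tau\in Tn+\im E'$ for some $n\in\Z^m$, so $T\norm n_h\le1$. Since $T>\sigma(h)$, this forces $n\in\im E'$, and so $\Gamma'\tilde\tau=\Gamma'\tau$.

The trigonometric polynomials in $\omega\lambda$ therefore separate the points of $\Lambda$. By the Stone--Weierstrass theorem, they approximate $\E^{-\J\omega o_i(\lambda)}$ uniformly. For $\lambda=\Gamma'\tau$ they are loop polynomials in $z=\E^{-\J\omega\tau}$. We obtain loop polynomials with
\[
 b_i(z)=\exp\bigl(-\J\omega o_i(\Gamma'\tau)+\eta_i(\tau)\bigr),
\]
where $\sup_\Hb\abs{\eta_i}$ is as small as we wish. Dividing by $b_i(\ones)$, we may also assume $b_i(\ones)=1$. By Lemma~\ref{lem:real}, some LTI protocol has the nonzero phasors $\E^\varphi$ with
\[
 \varphi\in-\J\omega\bigl(W'\tau+o(\Gamma'\tau)\bigr)+\eta(\tau)+\C\ones .
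\]
By \eqref{eq:select}, $\norm\varphi_\eps\le\rho_1+\norm\eta_\eps\le1$ once $\eta$ is small enough. For $\tau=0$ all entries of the phasor coincide.

3) The construction of $o$ did not use $T>\sigma(h)$. Choose an integer $N$ with $NT>\sigma(h)$, and carry out the rest of 2) with the same $o$ at the frequency $\omega/N$. Replace the output \eqref{eq:readout} by $y_i=\Rea(Y_i^N)$. It has the frequency $\omega$, and its nonzero phasors are as above with $N\eta$ in place of $\eta$.
\end{IEEEproof}

For periods above the circumference, time stamps and nonlinear logic thus bring no gain in steady-state accuracy. Below it, no LTI design survives.

\begin{theorem}\label{thm:break}
Let $T<\sigma(h)$, and let an LTI protocol preserve the frequency on $\Dc(h)$. Then there are no constants $M<\infty$ and
\[
 \beta<\pi-\tfrac\omega2\max_lh_l
\]
such that every nonzero phasor, under every $\tau\in\Hb$, has nonzero entries and satisfies
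\begin{equation}\label{eq:weak}
 \frac1M\le\Bigl|\frac{a_{l^+}}{a_{l^-}}\Bigr|\le M,\qquad\Bigl|\Arg\frac{a_{l^+}}{a_{l^-}}\Bigr|\le\beta\qquad\forall l .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume that such constants exist, and take $p,q$ from Lemma~\ref{lem:profile}. Since $T<\sigma(h)$, there are $n\in\Z^m\setminus\im E'$ and $\gamma\in\R^\nu$ such that $\vartheta\coloneqq Tn+E'\gamma$ satisfies $\abs{\vartheta_l}<h_l$ for all $l$. The vectors $\tau$ for which both $\tau$ and $\tau+\vartheta$ are interior to $\Hb$ form a nonempty open set. The function $\tau\mapsto q(\E^{-\J\omega\tau})$ is real-analytic and not identically zero. We can therefore choose $\tau$ in this set so that $q$ is nonzero at both ends of the path
\[
 z(t)\coloneqq\E^{-\J\omega(\tau+t\vartheta)},\qquad t\in[0,1].
\]
The entire function $q(z(t))$ has finitely many zeros in $[0,1]$. At all other $t\in[0,1]$, the vector $p(z(t))$ is a nonzero phasor and satisfies \eqref{eq:weak}.

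The ratios $R_l(t)\coloneqq p_{l^+}(z(t))/p_{l^-}(z(t))$ are meromorphic in $t$. By \eqref{eq:weak} they have neither poles nor zeros on $[0,1]$, and $\psi_l(t)\coloneqq\Arg R_l(t)$ is continuous there with $\abs{\psi_l}\le\beta$. For every cycle $c$ we have $\prod_lR_l^{c_l}=1$. Hence $c'\psi(t)$ takes values in $2\pi\Z$ and is constant, which gives
\begin{equation}\label{eq:wind}
 \psi(1)-\psi(0)\in\im E' .
\end{equation}
On the other hand, $\omega T=2\pi$ gives $z(1)=g\cdot z(0)$ with $g=\E^{-\J\omega\gamma}$. By \eqref{eq:cov},
\[
 R_l(1)=R_l(0)\E^{-\J\omega(E'\gamma)_l}=R_l(0)\E^{-\J\omega\vartheta_l}.
\]
So $\psi_l(1)-\psi_l(0)+\omega\vartheta_l$ is a multiple of $2\pi$. Its modulus is at most $2\beta+\omega h_l<2\pi$, so it is zero. Now \eqref{eq:wind} yields $\vartheta\in\im E'$ and hence $n\in\im E'$, a contradiction.
\end{IEEEproof}

\begin{remark}\label{rem:break}
The proof uses only the values $\Delta(\J\omega)$. With $h=2\delta/\omega$ and the path $\E^{\J\delta-\J\omega(\tau+t\vartheta)}$, it gives the same conclusion on $\Uc(\delta)$ when $\sigma(\delta)>\pi$, for every $\beta<\pi-\max_l\delta_l$. \Endofremark
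\end{remark}

\section{Least distortion under transmission dynamics}\label{sec:dyn}
We now let the gains of the links be uncertain as well. Assign to each agent $i$ a unit flow $f_i\in\R^m$ from agent $1$ to agent $i$, where negative entries are allowed, and define
\begin{equation}\label{eq:kappa}
 \kappa\coloneqq\min_{\substack{f_1,\dots,f_\nu\\Ef_i=e_i-e_1}}\ \max_{(i,j)\in\Pc}\ \frac1{\eps_{ij}}\sum_l\delta_l\abs{f_{il}-f_{jl}} .
\end{equation}
This is a linear program whose size is polynomial in $\nu$.

\begin{theorem}\label{thm:dyn}
Consider the class $\Uc(\delta)$ and any tolerance.
\begin{enumerate}
\item If an LTI protocol meets the tolerance, then $\kappa\le1$.
\item If $\kappa<1$ and the cycles with $\delta(c)<\pi$ span $\ker E$, then an LTI protocol meets it, with exact agreement when $\Delta(\J\omega)=\ones$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Take $p,q$ from Lemma~\ref{lem:profile}. Let $\Theta^\circ$ be the interior of $\Theta$, and let $Z\subset\Theta^\circ$ be the zero set of the nonzero holomorphic function $q(\E^\theta)$. Every value $\E^\theta$, $\theta\in\Theta$, is attained in $\Uc(\delta)$ by a gain and a delay on each link. For $\theta\in\Theta^\circ\setminus Z$ there is thus a unique $\varphi(\theta)$ with
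\[
 \E^{\varphi(\theta)}=p(\E^\theta)/p_1(\E^\theta),\quad\varphi_1(\theta)=0,\quad\norm{\varphi(\theta)}_\eps\le1 .
\]
For $(i,j)\in\Pc$, the difference $\varphi_i-\varphi_j$ is the principal logarithm of $p_i/p_j$, and this ratio avoids the branch cut because $\eps_{ij}<\pi$. As $\Pc$ is connected, $\varphi$ is holomorphic and bounded on $\Theta^\circ\setminus Z$. By Riemann's extension theorem \cite{GR:65}, a bounded holomorphic function extends holomorphically across the zero set of a nonzero holomorphic function. So $\varphi$ extends to $\Theta^\circ$, and $\norm\varphi_\eps\le1$ there by continuity.

For small $\gamma\in\C^\nu$, identity \eqref{eq:cov} with $g=\E^\gamma$ gives
\[
 \exp\varphi_i(\theta+E'\gamma)=\exp\bigl(\varphi_i(\theta)+\gamma_i-\gamma_1\bigr)
\]
for a dense set of $\theta$ near $0$, and hence for $\theta=0$. Let $f_i\in\C^m$ be the vector of the partial derivatives of $\varphi_i$ at $0$. Differentiating with respect to $\gamma$ yields $Ef_i=e_i-e_1$.

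Fix $(i,j)\in\Pc$ and $\theta\in\Theta$. The function $\zeta\mapsto(\varphi_i-\varphi_j)(\zeta\theta)$ is holomorphic and bounded by $\eps_{ij}$ on the open unit disc. Cauchy's estimate gives $\abs{(f_i-f_j)'\theta}\le\eps_{ij}$. Maximizing over $\theta\in\Theta$, we get
\[
 \textstyle\sum_l\delta_l\abs{f_{il}-f_{jl}}\le\eps_{ij}.
\]
The real parts of the $f_i$ are feasible in \eqref{eq:kappa} and satisfy the same inequalities. Hence $\kappa\le1$.

2) Let the $f_i$ be optimal in \eqref{eq:kappa}. Subtracting $f_1$ from all of them, we may assume $f_1=0$. Let $c_1,\dots,c_r$ be a basis of $\ker E$ made of cycles with $\delta(c_k)<\pi$. Since $f_i-w_i-c_*\in\ker E$, there are real numbers $\mu_{ik}$ with
\[
 f_i=c_*+w_i+\textstyle\sum_k\mu_{ik}c_k .
\]
For $\theta\in\Theta$ and $z=\E^\theta$ we have $\abs{c_k'\theta}\le\delta(c_k)<\pi$. Thus $z^{c_k}$ ranges over a compact subset of $\C\setminus(-\infty,0]$, and its principal logarithm is $c_k'\theta$. By Runge's theorem, each principal power $\zeta^{\mu_{ik}}$ is a locally uniform limit of polynomials on this simply connected domain. Choose approximating polynomials $P_{ik}$, rescaled so that $P_{ik}(1)=1$, and set $b_i(z)\coloneqq\prod_kP_{ik}(z^{c_k})$. Then
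\[
 z^{c_*+w_i}b_i(z)=\exp\bigl(f_i'\theta+\eta_i(\theta)\bigr),
\]
where $\sup_\Theta\abs{\eta_i}$ is as small as we wish and $\eta(0)=0$. Lemma~\ref{lem:real} provides an LTI protocol whose phasors are these numbers times the common factor $\alpha z^{(K-1)c_*}$. The nonzero ones equal $\E^\varphi$ with $\norm\varphi_\eps\le\kappa+\norm\eta_\eps$, which is at most $1$ for small $\eta$.
\end{IEEEproof}

\begin{remark}[The common factor]
Definition~\ref{def:agr} ignores a factor shared by all agents, which can be absorbed in the initial condition. Under delays the factor $z^{Kc_*}$ is just a time shift. In Theorem~\ref{thm:dyn}, if the cycles $c_k$ can be chosen directed, then $K=1$ and $a_i=\alpha\exp(f_i'\theta+\eta_i)$. Agent $1$ then reproduces the unperturbed oscillation to any desired accuracy. This is the case for the rings, cubes and grids below. \Endofremark
\end{remark}

When all pairs of agents must be close, the conditions on the circumference and on the cycles hold automatically.

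\begin{corollary}\label{cor:all}
Let $\Pc$ contain all pairs, with $\eps_{ij}\le\pi/4$.
\begin{enumerate}
\item If all $h_l<T/2$, an LTI protocol meets the tolerance on $\Dc(h)$ when $\rho<1$, and no protocol does when $\rho>1$.
\item If all $\delta_l<\pi/2$, an LTI protocol meets the tolerance on $\Uc(\delta)$ when $\kappa<1$, and no LTI protocol does when $\kappa>1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If $\rho<1$, then \eqref{eq:rhobounds} gives $\dist_h(i,j)<T/4$ for all pairs. The fundamental cycles of a shortest-path tree then have $h(c)<T$, so $\sigma(h)<T$ by \eqref{eq:sigmabound}. For feasible flows and $\gamma=\dist_\delta(\cdot,j)$ we have
\[
 \dist_\delta(i,j)=(f_i-f_j)'E'\gamma\le\textstyle\sum_l\delta_l\abs{f_{il}-f_{jl}}.
\]
Thus $\kappa<1$ gives $\dist_\delta(i,j)<\pi/4$, and the corresponding fundamental cycles have $\delta(c)<\pi$. Theorems~\ref{thm:delay} and~\ref{thm:dyn} now apply.
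\end{IEEEproof}

\subsection{The cost of linearity}
Unlike $\rho$, the number $\kappa$ limits only LTI protocols. A simple nonlinearity gets around it.

\begin{theorem}\label{thm:lim}
If $\sigma(\delta)<\pi$ and $\eps_{ij}>2\dist_\delta(i,j)$ for all $(i,j)\in\Pc$, then the tolerance is met on $\Uc(\delta)$ by a protocol built from a unit-amplitude oscillator, stable LTI filters and amplitude limiters $\xi\mapsto\xi/\abs\xi$ (with $0\mapsto0$).
\end{theorem}
\begin{IEEEproof}
Let $h=2\delta/\omega$. Then $\sigma(h)=2\sigma(\delta)/\omega<T$, and $\rho<1$ by \eqref{eq:rhobounds}. Take the LTI protocol constructed for $\Dc(h)$ in Theorem~\ref{thm:delay}, and restrict its oscillator to $\abs\xi=1$. In \eqref{eq:readout}, replace each $\xi_{ic}$ by $\E^{-\J w'\delta}\xi_{ic}/\abs{\xi_{ic}}$, where $w$ is the count vector of its walk.

If $\Delta(\J\omega)=\E^\theta$, then $\xi_{ic}$ is asymptotic to $\alpha\E^{w'\theta}\E^{\J\omega t}$ with $\abs\alpha=1$. Its replacement is therefore asymptotic to $\alpha\E^{-\J\omega w'\tau}\E^{\J\omega t}$, where $\tau\coloneqq(\delta-\Ima\theta)/\omega\in\Hb$. Every phasor of the new protocol is thus a nonzero phasor of the original one under admissible delays.
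\end{IEEEproof}

Suppose now that all links have the same uncertainty, again denoted by $\delta$, and consider the neighbor tolerance $\eps$. Then $\kappa=\kappa_\Gr\delta/\eps$, where
\begin{equation}\label{eq:kappaG}
 \kappa_\Gr\coloneqq\min_{Ef_i=e_i-e_1}\ \max_l\ \norm{f_{l^+}-f_{l^-}}_1
\end{equation}
depends only on the graph. In the following graphs, adjacent nodes are linked in both directions.

\begin{corollary}\label{cor:gap}
Let $\delta<\pi/4$, and consider a neighbor tolerance $\eps<\pi$ on $\Uc(\delta)$.
\begin{enumerate}
\item On the cube with $\nu=2^d$ nodes, some LTI protocol meets it if $\eps>(d+1)\delta/2$, and none does if $\eps<(d+1)\delta/2$.
\item On the $L\times L$ grid, no LTI protocol meets it if $\eps<\frac{\delta}{48}\ln(L/8)$.
\item On cubes and grids of every size, a protocol with limiters meets it if $\eps>2\delta$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
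In these graphs $\ker E$ is spanned by cycles with two or four links, so that $\delta(c)<\pi$ for these cycles and $\sigma(\delta)<\pi$. Apply Theorems~\ref{thm:dyn} and~\ref{thm:lim}, and Lemma~\ref{lem:flows} in the appendix.
\end{IEEEproof}

\subsection{Discussion}
These results separate three sources of distortion. The loss of the frequency found in \cite{BM:26} belongs to the diffusive structure, and Lemma~\ref{lem:real} removes it within the LTI class. The mismatch $\rho$ comes from a lack of information, and no redesign removes it. In particular, it applies to sampled-data schemes with local timers. The modulated consensus scheme discussed in \cite{BM:26} escapes it because it evaluates $\E^{A_0t}$ with a common time $t$. The remaining limits, in Theorems~\ref{thm:break} and~\ref{thm:dyn}, are due to linearity. They persist for any order and with full knowledge of the graph, yet they yield to a frequency multiplier in the setting of Theorem~\ref{thm:delay} and to limiters in that of Theorem~\ref{thm:lim}.

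The necessary conditions cover heterogeneous output synchronization, since an agent may contain its plant. Conversely, the constructed outputs can serve as references for local regulators, as in \cite{WSA:11}, whenever the local regulation problems are solvable. The constructions do have limitations. They use the whole graph, they place the oscillator at one agent, and we give no bound on their order or gains. Their purpose is to show that the lower bounds cannot be improved.

\section{Examples}\label{sec:ex}
Both examples use a neighbor tolerance on the directed ring, in which link $l$ leads from $l$ to $l+1$ modulo $\nu$. Here $\ker E=\im\ones$.

\subsection{The threshold for delays}
Let all delays lie in $[0,h]$. Then $\norm n_h=\abs{\ones'n}/(\nu h)$, so $\sigma=\nu h$. Moreover,
\[
 \rho=\omega h(1-1/\nu)/\eps .
\]
To verify this, note that choosing $o$ in \eqref{eq:rho} amounts to choosing an estimate $\hat\tau=\tau-E'o$ with the same sum as $\tau$. The errors on the links are $\tilde\tau_l-\hat\tau_l$, where $\tilde\tau\in\Hb$ is any vector with this sum. The constant estimate errs by at most $h(1-1/\nu)$. If the sum is $h$, then some $\hat\tau_l\le h/\nu$, and $\tilde\tau=he_l$ forces at least this error.

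Take a $50$\,Hz reference and $h=0.2$\,ms, so that $\omega h=3.6^\circ$ and $T=100h$. With $99$ agents, an LTI protocol meets the tolerance $3.6^\circ$, and no protocol meets $3.5^\circ$. With $101$ agents, every LTI protocol that preserves the frequency and keeps the amplitude ratios bounded has a worst-case phase mismatch of at least $178.2^\circ$. Distributing a $25$\,Hz signal and squaring it restores the tolerance $3.6^\circ$.

\subsection{A low-order design for transmission dynamics}
Feasible flows on the ring satisfy $f_{l^+}-f_{l^-}=e_l-t_l\ones$ with $\sum_lt_l=1$. The norm of this vector is $\abs{1-t_l}+(\nu-1)\abs{t_l}$, and some $t_l\ge1/\nu$. Hence $\kappa_\Gr=2(1-1/\nu)$, attained at $t_l=1/\nu$. For $\nu\delta<\pi$, the infimal LTI tolerance is therefore $2(1-1/\nu)\delta$. The phasors to be approximated are
\[
 a_i=\alpha z_1\cdots z_{i-1}\,\zeta^{-\mu_i},\quad\zeta\coloneqq z_1\cdots z_\nu,\quad\mu_i\coloneqq\tfrac{i-1}{\nu}.
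\]
Replacing $\zeta^{-\mu_i}$ by $1+\mu_i-\mu_i\zeta$ gives a simple protocol. The signal of agent $1$ goes around the ring twice, and agent $i$ outputs $1+\mu_i$ times the first passage minus $\mu_i$ times the second. For fixed $\nu$, its worst-case mismatch is $2(1-1/\nu)\delta+O(\delta^2)$ as $\delta\to0$, which is optimal to first order. Relaying the signal only once leaves a mismatch of $(\nu-1)\delta$ across the last link.

\section{Concluding remarks}\label{sec:conc}
We determined how accurately LTI protocols can hold a prescribed sinusoid on a known, strongly connected network. Under bounded delays they approach the accuracy of unrestricted protocols when the period exceeds the circumference, and they lose agreement between neighbors when it is shorter. Under gain and phase uncertainty, their optimal accuracy is given by a linear program whenever cycles of uncertainty below $\pi$ span the cycle space, and nonlinear protocols can be better by an unbounded factor.

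We have not decided the boundary cases $\rho=1$, $\kappa=1$ and $T=\sigma(h)$. The LTI optimum on $\Uc(\delta)$ also remains open when the cycle condition fails although $\sigma(\delta)\le\pi$. Other natural questions are the order needed to approach the optimum, and what can be achieved when the graph is unknown or the frequency is allowed to drift.

\appendices
\section{Flows on cubes and grids}
The value below for the cube was computed in \cite{DKO:23}. The logarithmic order for the grid follows from \cite{GO:26} and \cite[Prop.~8]{DKO:23}. We give direct proofs.

\begin{lemma}\label{lem:flows}
The $d$-dimensional cube has $\kappa_\Gr=(d+1)/2$. The $L\times L$ grid has $\kappa_\Gr\ge\frac1{48}\ln(L/8)$.
\end{lemma}
\begin{IEEEproof}
Merge each pair of opposite links into one edge, oriented toward the larger coordinate and carrying the net flow. This does not change $\kappa_\Gr$. For optimal flows, let $Q$ be the square matrix whose row $l$ is $(f_{l^+}-f_{l^-})'$. It maps into $\im E'$ and satisfies $QE'=E'$, so it is a projection onto $\im E'$. Each of its rows has $\ell_1$ norm at most $\kappa_\Gr$.

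\emph{The cube.} Let the nodes be $\{\pm1\}^d$. Pick a base node and an order of the coordinates uniformly at random. Join the base to each node by correcting the coordinates in this order. For two nodes that differ only in coordinate $i$, the two paths differ in $1+2X$ edges, where $X$ counts the coordinates that come after $i$ and need correction. The mean of $X$ is $(d-1)/4$. Averaging the path flows, and subtracting the average flow to node $1$, gives $\kappa_\Gr\le(d+1)/2$.

For the converse, let $x_j(l)$ be the $j$th coordinate of an edge $l$ whose direction is not $j$. Let $H_{lk}=1$ if the edges $l$ and $k$ have the same direction. Let $H_{lk}=x_j(l)x_i(k)$ if $l$ has direction $i$ and $k$ has direction $j\ne i$. For nonempty $I\subset\{1,\dots,d\}$ put $\gamma_I(x)\coloneqq\prod_{i\in I}x_i$. The vectors $E'\gamma_I$ form a basis of $\im E'$. On an edge $k$ of direction $j$, the entry of $E'\gamma_I$ is $2\prod_{i\in I\setminus\{j\}}x_i(k)$ if $j\in I$, and zero otherwise. Summing over $k$, we find for an edge $l$ of direction $i$ that
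\[
 (HE'\gamma_I)_l=\begin{cases}2^d,&I=\{i\},\\2^dx_j(l),&I=\{i,j\},\ j\neq i,\\0,&\text{otherwise.}\end{cases}
\]
So $E'\gamma_I$ is an eigenvector of $H$, with eigenvalue $2^{d-1}$ if $\abs I\le2$ and $0$ otherwise. The matrix $HQ$ maps into $\im E'$ and equals $H$ there. Hence
\[
 2^{d-1}\,\frac{d(d+1)}2=\tr(HQ)\le\sum_{l,k}\abs{Q_{lk}}\le d\,2^{d-1}\kappa_\Gr .
\]

\emph{The grid.} We may assume $L\ge8$. Take an integer $1\le n\le L/8$ and a node $u$ such that $u+\{-n-1,\dots,2n\}^2$ lies in the grid. There are $(L-3n-1)^2\ge L^2/4$ such nodes. Let $v\coloneqq u+(2n,2n)$. Let $P_1$ be the path from $u$ to $v$ that goes right and then up, and $P_2$ the one that goes up and then right.

The square $S\coloneqq u+\{-n,\dots,n\}^2$ contains $u$ but not $v$. Let $B_1$ consist of the edges leaving $S$ through its top or left side, and $B_2$ of those leaving through its bottom or right side. The flow $f_v-f_u$ carries one unit out of $S$. It is the sum of the rows of $Q$ along $P_1$, and also along $P_2$. Using the first expression on $B_1$ and the second on $B_2$,
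\begin{equation}\label{eq:cut}
 1\le\sum_{l\in P_1,\,k\in B_1}\abs{Q_{lk}}+\sum_{l\in P_2,\,k\in B_2}\abs{Q_{lk}} .
\end{equation}

Fix edges $l,k$. We claim that the sum of $1/n$ over all $(u,n)$ with $l\in P_1$ and $k\in B_1$ is at most $3$. The directions of the two edges determine the leg of $P_1$ and the side of $S$ on which they lie. If the edges are perpendicular, the leg and the side are parallel. Their distance determines $n$, and there are at most $2n$ choices of $u$, so the sum is at most $2$. If the edges are parallel, then $n$ determines $u$. In this case the horizontal distance from the tail of $l$ to the endpoint of $k$ in $S$ lies in $[n,3n]$. All admissible $n$ then lie in $[n_0,3n_0]$, where $n_0$ is the smallest of them, and the sum is at most $(2n_0+1)/n_0\le3$.

By reflection in the diagonal, the same bound holds for $P_2$ and $B_2$. Multiplying \eqref{eq:cut} by $1/n$ and summing over $(u,n)$ gives
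\[
 \frac{L^2}4\ln\frac L8\le6\sum_{l,k}\abs{Q_{lk}}\le12L^2\kappa_\Gr,
\]
since the grid has fewer than $2L^2$ edges.
\end{IEEEproof}

\end{document}
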